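# Greedy Pursuit for Distributed Compressed Sensing at Every Restricted Isometry Constant Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors in a network measure sparse signals whose support-sets share a common part. Sundman, Chatterjee and Skoglund proved that their distributed parallel pursuit (DIPP) reaches the noise level under two requirements: a restricted isometry constant $\delta_{3T}<0.231$, and an assumed bound $a_{\rm co}$ on the error left by voting. We show that suitable forms of either requirement suffice alone. The unmodified algorithm converges for $\delta_{3T}\le0.54$, whatever the votes are. It also converges for every $\delta_{3T}<1$ if $a_{\rm co}<\sqrt{(1-\delta_{3T}^2)/(1+\delta_{3T}^2)}$. This threshold is exact for guarantees that cover all stopping rules, and for each individual rule it is asymptotically exact as $\delta_{3T}\to1$. Finally, we remove both requirements for a variant of DIPP. If the matrices are independent and symmetric in their columns, and the individual supports are small, then a bounded number of voters gives stable recovery with high probability for every $\delta_{3T}<1$.

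## I. Introduction

Compressed sensing (CS) recovers a $T$-sparse vector from few linear measurements. Guarantees are commonly stated through the restricted isometry constant (RIC) $\delta_{3T}$ of the measurement matrix [2]. Among greedy methods, subspace pursuit (SP) [3] succeeds for $\delta_{3T}<0.4859$ [4], and iterative hard thresholding for $\delta_{3T}<0.618$ [5]. For $\ell_1$ minimization the sharp threshold is $\sqrt{2/3}$ [6].

In distributed CS (DCS), several connected sensors measure related signals. Sundman, Chatterjee and Skoglund [1] proposed DIPP for signals with a partly common support-set. Nodes exchange support estimates, vote on them, and pass the outcome as side information to a local pursuit called SIPP. The main result [1, Prop. 7] bounds the error at each node by a multiple of its noise. It needs $\delta_{3T}<0.231$, a range in which SP already works without a network. It also needs an energy inequality for the votes [1, Assumption 3], which those authors report does not hold for every realization.

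Later work has not removed these restrictions. The analysis of voting in [8] describes each node by a miss probability that is estimated experimentally. Distributed hard thresholding pursuit converges for $\delta_{3T}<1/3$ when all nodes see the same signal [7], and voting guarantees for a single shared signal appear in [11]. Constants near one are known for centralized recovery with one shared matrix, when the coefficients are Gaussian with equal variances [9] or have full rank [10].

This paper makes three contributions.

- **Either requirement suffices for DIPP** (Proposition 3). No assumption on the votes is needed for $\delta_{3T}\le0.54$. Under an explicit condition on the votes, every $\delta_{3T}<1$ is allowed.
- **That condition is optimal** (Proposition 5), in the sense stated in the abstract.
- **Voting can be proved to work for every $\delta_{3T}<1$** (Proposition 4). This result concerns a modified algorithm with randomized matrices. It keeps the two-vote rule of DIPP, exchanges only indices, and uses no probabilistic model for the signal values. Its constants are very conservative, so it should be read as an asymptotic statement.

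Several tools are borrowed. The residual is used as a potential function in [12]. The second part of Proposition 3 follows quickly from least-squares estimates in [4]; its optimality is new. The variant protects a known part of the support, as in [14], and works with an enlarged support, as in [13]. Random column signs were combined with restricted isometries in [15].

Section II gives the setup and Section III the algorithms. Section IV derives the performance bounds, and Section V gives the matching worst-case instances.

### A. Notations and Preliminaries

Calligraphic letters denote index sets, and $\|\cdot\|$ is the Euclidean or spectral norm. Sub-vectors are padded with zeros when needed. Consider $y=Ax+e$, where $x$ has support-set $\mathcal T$ and $|\mathcal T|=T$. The columns of $A$ are $a_i$, and $P_{\mathcal S}$ is the projector onto the span of $A_{\mathcal S}$. We write
$$\mathrm{ls}(\mathcal S)=A_{\mathcal S}^\dagger y,\qquad r(\mathcal S)=P_{\mathcal S}^\perp y .$$
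The set $\mathrm{supp}(v,n)$ indexes the $n$ largest magnitudes of $v$.

**Definition 1 (RIC [2]).** The constant $\delta_{3T}$ is the least $\delta$ such that $(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2$ for all $3T$-sparse $v$.

Throughout, $\delta_{3T}\le\delta<1$, and
$$\mu=1-\delta,\qquad \kappa=\frac{1+\delta}{1-\delta},\qquad a^*(\delta)=\sqrt{\frac{1-\delta^2}{1+\delta^2}} .$$

**Lemma 1.** Let $|\mathcal W|\le3T$ and $G=A_{\mathcal W}^*A_{\mathcal W}/(1+\delta)$. Every $w$ supported on $\mathcal W$ satisfies
$$\|w\|^2+\kappa\|Gw\|^2\le(\kappa+1)\langle w,Gw\rangle. \tag{1}$$
If $Gw$ vanishes on $\mathcal V\subseteq\mathcal W$, then
$$\|w_{\mathcal V}\|^2\le(\sqrt\kappa-1)^2\langle w,Gw\rangle,\qquad \|w_{\mathcal V}\|^2\le\frac{\delta^2}{1-\delta^2}\|w_{\mathcal V^c}\|^2 . \tag{2}$$

*Proof.* The spectrum of $G$ lies in $[1/\kappa,1]$, so $(\mathrm{Id}-G)(\kappa G-\mathrm{Id})\succeq0$. This is the standard inequality (1). With $\gamma=Gw$, it gives
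$$\|w_{\mathcal V}\|^2\le(\kappa+1)\langle w_{\mathcal V^c},\gamma\rangle-\|w_{\mathcal V^c}\|^2-\kappa\|\gamma\|^2 .$$
The first bound in (2) follows from $\|w_{\mathcal V^c}\|^2+\kappa\|\gamma\|^2\ge2\sqrt\kappa\langle w_{\mathcal V^c},\gamma\rangle$. The second follows by maximizing over $\gamma$. ∎

For $|\mathcal V|\le2T$, apply (2) to $w=x-A_{\mathcal V}^\dagger Ax$ and use $\|A_{\mathcal V}^\dagger e\|\le\|e\|/\sqrt\mu$. This gives a form of [4, Lemma 5]:
$$\|(x-\mathrm{ls}(\mathcal V))_{\mathcal V}\|\le\frac{\delta\|x_{\mathcal V^c}\|}{\sqrt{1-\delta^2}}+\frac{\|e\|}{\sqrt\mu},\qquad
\|x-\mathrm{ls}(\mathcal V)\|\le\frac{\|x_{\mathcal V^c}\|}{\sqrt{1-\delta^2}}+\frac{\|e\|}{\sqrt\mu}. \tag{3}$$

## II. Distributed Compressed Sensing Setup

### A. Measurements and Mixed Support-set Model

We use the setup of [1]. Node $p$ observes $y_p=A_px_p+e_p$, where $A_p\in\mathbb R^{M\times N}$ has unit-norm columns and $M<N$. The support-set of $x_p$ is a disjoint union $\mathcal T_p=\mathcal J\cup\mathcal I_p$. The part $\mathcal J$ is common to all nodes, $|\mathcal I_p|=I$, and $|\mathcal T_p|=T$. The non-zero values are arbitrary. We omit $p$ when discussing a single node.

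### B. Network Topology

The network is a directed graph. The results on DIPP place no restriction on it. The variant in Section III-C needs a strongly connected graph.

## III. Distributed Parallel Pursuit: Algorithms

### A. SIPP: Parallel Pursuit with Side Information

SIPP [1] receives a set $\mathcal T_{\rm si}$ that is empty or has $T$ elements. It starts from $\hat{\mathcal T}_0=\emptyset$ and $r_0=y$. Iteration $l$ has three steps.

1. Identify: $\mathcal U_l=\hat{\mathcal T}_{l-1}\cup\mathrm{supp}(A^*r_{l-1},T)$.
2. Prune and merge: $\acute{\mathcal T}_l=\mathrm{supp}(\mathrm{ls}(\mathcal U_l),T)$ and $\mathcal V_l=\acute{\mathcal T}_l\cup\mathcal T_{\rm si}$.
3. Prune again: $\hat{\mathcal T}_l=\mathrm{supp}(\mathrm{ls}(\mathcal V_l),T)$, $\hat x_l=\mathrm{ls}(\hat{\mathcal T}_l)$ and $r_l=r(\hat{\mathcal T}_l)$.

Pruning selects within $\mathcal U_l$ or $\mathcal V_l$, with ties broken arbitrarily. A *stopping rule* is an iteration limit $l^*\ge1$, optionally combined with stopping as soon as $\|r_l\|>\|r_{l-1}\|$. The last iterate is returned.

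### B. Fusion and DIPP

In round $k=0$ of DIPP, each node runs SIPP with $\mathcal T_{\rm si}=\emptyset$. In round $k\ge1$, node $p$ collects the previous support estimates of itself and its incoming neighbors. It keeps the indices with at least two votes, up to $T$ of them. It then fills this set to size $T$ with the largest remaining entries of its own previous estimate. Running SIPP with the resulting set $\mathcal T_{p,{\rm si},k}$ gives $\hat x_{p,k}$ and $\hat{\mathcal T}_{p,k}$.

Node $p$ has *fusion quality* $a_{\rm co}$ if
$$\|(x_p)_{\mathcal T_{p,{\rm si},k}^c}\|\le a_{\rm co}\|(x_p)_{\hat{\mathcal T}_{p,k-1}^c}\|\qquad\text{for all }k\ge1. \tag{4}$$
This is the parameter of [1, Prop. 5], where (4) is deduced from the assumption on the votes.

### C. Relayed DIPP

Put $\eta=0.01$. The variant uses positive integers $s,t,L$ such that
$$s\le T/3,\qquad 51\sqrt{s\ln(T/s)}\le\eta\sqrt{\mu T},\qquad 24t\le\eta^2\mu^2s,\qquad L\ge16T/t. \tag{5}$$
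For all $T\ge T_0(\delta)$, these conditions can be met with $s$ of order $\mu T/\ln(2/\mu)$ and $L=O(\mu^{-3}\ln(2/\mu))$.

**Protected pursuit.** Given a set $\mathcal K$, start with the set $\mathcal S$ of the $s$ largest entries of $|A^*r(\mathcal K)|$ outside $\mathcal K$. Then repeat the following steps.

1. Put $r=r(\mathcal K\cup\mathcal S)$. Let $\Delta$ index the $3t$ largest entries of $|A^*r|$ outside $\mathcal K\cup\mathcal S$.
2. Let $\mathcal S'$ index the $s$ largest magnitudes of $\mathrm{ls}(\mathcal K\cup\mathcal S\cup\Delta)$ within $\mathcal S\cup\Delta$.
3. If $\|r(\mathcal K\cup\mathcal S')\|^2<(1-\eta^2\mu/4)\|r\|^2$, replace $\mathcal S$ by $\mathcal S'$. Otherwise stop and return $\mathrm{ls}(\mathcal K\cup\mathcal S)$.

The loop terminates because no set can recur. Each node breaks ties by a private, uniformly random order of the indices.

**Ballot.** After this pursuit, a node's ballot $\mathcal Q$ is the union of three sets:

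- the final set $\mathcal S$;
- the set $\mathcal Q_1$ of the $3T$ largest entries of $|A^*r|$ outside $\mathcal K\cup\mathcal S$;
- the set $\mathcal Q_2$ of the $3T-|\mathcal K|$ indices outside $\mathcal K$ with largest $\|P_{\mathcal K}a_i\|$.

Thus $|\mathcal Q|\le7T$ and $\mathcal Q\cap\mathcal K=\emptyset$.

**Relay.** A vote tally is passed through $L$ distinct nodes, called voters, in a fixed order. At any time, $\mathcal K$ is the set of indices with two votes. Each voter runs the protected pursuit with the current $\mathcal K$ and adds its ballot to the tally. The procedure aborts if $|\mathcal K|>1.1T$. The final $\mathcal K$ is sent to all nodes, and each obtains $\hat x_p$ from the protected pursuit. No message has more than $7LT$ indices.

## IV. Distributed Parallel Pursuit: Analysis

### A. Analysis of SIPP

The first two lemmas follow the residual through one iteration. The third holds for every RIC.

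**Lemma 2.** If $\delta_{3T}\le0.54$, then $\|r(\acute{\mathcal T}_l)\|\le\sqrt{0.7}\,\|r_{l-1}\|+5.8\|e\|$.

*Proof.* See Appendix A.

**Lemma 3.** If $\delta_{3T}\le0.54$, then $\|r_l\|\le1.184\|r(\acute{\mathcal T}_l)\|+1.84\|e\|$ for every $\mathcal T_{\rm si}$.

**Lemma 4.** For every $\delta<1$ and $l\ge1$,
$$\|x_{\hat{\mathcal T}_l^c}\|\le\|x_{\mathcal T_{\rm si}^c}\|/a^*(\delta)+\sqrt{2/\mu}\,\|e\| .$$

*Proofs.* See Appendix B.

**Proposition 1 (Recurrence inequality and performance bound of SIPP).** Let $\delta_{3T}\le0.54$. For any side information,
$$\|r_l\|\le0.991\|r_{l-1}\|+9\|e\|. \tag{6}$$
Under any stopping rule, the output satisfies
$$\|x-\hat x\|\le1.5\cdot0.991^{l^*}\|y\|+1500\|e\|. \tag{7}$$

*Proof.* Lemmas 2 and 3 give (6), and hence $\|r_l\|\le0.991^l\|y\|+1000\|e\|$. If the loop stops because $\|r_l\|>\|r_{l-1}\|$, then (6) gives $\|r_l\|\le1000\|e\|$. In both cases (7) follows from $\sqrt{0.46}\,\|x-\hat x_l\|\le\|r_l\|+\|e\|$. ∎

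### B. Analysis of Fusion

We now prove that the relay finds almost all of $\mathcal J$. The following assumption concerns only the voters of relayed DIPP.

**Assumption 1.** The signals and noises are fixed, and the following hold.

1. The voters' matrices are independent. Each has unit-norm columns and $\delta_{3T}\le\delta$ almost surely. The law of each is invariant under permutations and sign changes of the columns.
2. Each voter $q$ satisfies $\|e_q\|\le\eta\sqrt\mu\,\|(x_q)_{\mathcal R}\|$ for all $\mathcal R\subseteq\mathcal T_q$ with $|\mathcal R|=t$.

A sensor can enforce the symmetry in item 1 by applying a random signed permutation to the columns of any given matrix. This leaves the RIC unchanged. Item 2 says that a voter's signal is visible above its noise, and it holds for all signals in the noiseless case.

**Lemma 5.** Let $|\mathcal K\cup\mathcal T|\le1.1T$. When the protected pursuit stops, put $g=A^*r$, $h=x-\mathrm{ls}(\mathcal K\cup\mathcal S)$ and $E=\|r\|+\|e\|$. Then $\|h\|\le E/\sqrt\mu$. If $\mathcal R\subseteq\mathcal T\setminus(\mathcal K\cup\mathcal S\cup\Delta)$ and $|\mathcal T\setminus(\mathcal K\cup\mathcal R)|\le3t$, then
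$$\|r\|^2\le\eta E^2+\langle g_{\mathcal R},x_{\mathcal R}\rangle+\|r\|\|e\|. \tag{8}$$

**Lemma 6.** Fix $\mathcal K$ with $|\mathcal K\cup\mathcal T|\le1.1T$ and $|\mathcal T\setminus\mathcal K|\ge2t$. Under Assumption 1, a voter's ballot satisfies $|\mathcal Q\cap\mathcal T|>t$ with probability at least $1/2$.

*Proofs.* See Appendix C.

**Proposition 2 (Performance bound for voting).** Suppose that (5) and Assumption 1 hold, $I\le T/(20L)$ and $N>560L^2T$. With probability at least
$$1-\exp(-L/8)-560L^2T/N, \tag{9}$$
the relay does not abort, and it ends with $|\mathcal K\setminus\mathcal J|\le T/10$ and $|\mathcal J\setminus\mathcal K|<2t$.

*Proof.* Call a visit to a voter *regular* if $|\mathcal K\setminus\mathcal J|\le T/10$ at its start.

Condition on the history before a regular visit to $q$. Permuting the columns of $A_q$ outside $\mathcal T_q\cup\mathcal K$ preserves both $y_q$ and the law of $A_q$. Hence every such index enters the ballot with the same probability, which is at most $7T/(N-1.1T)\le8T/N$.

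Let $X$ count the indices that receive their second vote at a regular visit and lie outside that voter's support. At most $7T(j-1)$ indices have a vote before visit $j$, so $\mathbb EX\le28L^2T^2/N$. By Markov's inequality, $X\le T/20$ except with probability $560L^2T/N$. On this event $X+LI\le T/10$. By induction, all visits are then regular, no abort occurs, and the final set has $|\mathcal K\setminus\mathcal J|\le T/10$.

Call a visit *unsuccessful* if it is regular, starts with $|\mathcal J\setminus\mathcal K|\ge2t$, and gives $|\mathcal Q\cap\mathcal T_q|\le t$. By Lemma 6 this has conditional probability at most $1/2$. By the Azuma–Hoeffding inequality, fewer than $3L/4$ visits are unsuccessful, except with probability $\exp(-L/8)$.

Suppose both good events occur but the final set has $|\mathcal J\setminus\mathcal K|\ge2t$. Then more than $L/4$ voters each cast at least $t-I\ge t/2$ votes in $\mathcal J$. That is more than $Lt/8\ge2T$ votes. This is impossible, since no index receives more than two. ∎

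### C. Distributed Parallel Pursuit

**Proposition 3 (Performance bound of DIPP).** Consider any node $p$ of any network, and any stopping rule for SIPP.

**(a)** If $\delta_{3T}(A_p)\le0.54$, then in every round $k\ge0$, whatever the other nodes transmit,
$$\|x_p-\hat x_{p,k}\|\le1.5\cdot0.991^{l^*}\|y_p\|+1500\|e_p\| .$$

**(b)** Suppose $\delta_{3T}(A_p)\le\delta<1$ and (4) holds with $\varrho=a_{\rm co}/a^*(\delta)<1$. Then for every $k\ge1$,
$$\|x_p-\hat x_{p,k}\|\le\frac{\varrho^k\|x_p\|}{\sqrt{1-\delta^2}}+\left(1+\frac{\sqrt2}{(1-\varrho)\sqrt{1-\delta^2}}\right)\frac{\|e_p\|}{\sqrt{1-\delta}} .$$

*Proof.* Each $\hat x_{p,k}$ is an output of SIPP, so (a) is (7). For (b), Lemma 4 and (4) give
$$\|x_{\hat{\mathcal T}_{p,k}^c}\|\le\varrho\|x_{\hat{\mathcal T}_{p,k-1}^c}\|+\sqrt{2/\mu}\,\|e\| .$$
Iterate from $\|x_{\hat{\mathcal T}_{p,0}^c}\|\le\|x\|$ and apply the second bound in (3). ∎

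Part (a) covers every instance admitted by [1, Prop. 7]. Its noise constant is uniform in the RIC and has not been optimized.

**Example 1.** Take $k$ so large that $\varrho^k\|x_p\|\le\|e_p\|$. For $(\delta,a_{\rm co})=(0.17,\,0.27)$, part (b) gives an error of at most $4.3\|e_p\|$, compared with $36.5\|e_p\|$ in [1]. For $(0.23,\,1.61\cdot10^{-4})$ it gives $3.9\|e_p\|$, compared with $1410\|e_p\|$.

**Proposition 4 (Performance bound of relayed DIPP).** Let $\delta<1$ be arbitrary, and let all nodes of a strongly connected network have $\delta_{3T}\le\delta$. Under the hypotheses of Proposition 2, with probability at least (9), all nodes simultaneously satisfy
$$\|x_p-\hat x_p\|\le\frac{2.05}{\sqrt{1-\delta}}\|e_p\| .$$

*Proof.* On the event of Proposition 2, every node has $|\mathcal K\cup\mathcal T_p|\le1.1T$ and $|\mathcal T_p\setminus\mathcal K|\le2t+I\le3t$. Apply Lemma 5 with $\mathcal R=\emptyset$. If $E=0$, recovery is exact. Otherwise $z=\|r\|/E$ satisfies $z^2\le0.01+z(1-z)$, so $z\le0.51$. Hence $E\le\|e\|/0.49\le2.05\|e\|$. ∎

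The number of voters can be chosen to depend only on $\delta$. Without noise, the result gives exact recovery for any fixed signal values.

## V. Worst-Case Results

We finally show that the condition $a_{\rm co}<a^*(\delta)$ cannot be relaxed. For $\delta>7/9$, let $\omega>2$ solve $2\omega^2/(\omega-1)=\kappa$, and put
$$\bar a(\delta)=(\omega+1-1/\omega)^{-1/2}.$$

**Proposition 5 (Optimality of the fusion threshold).** Consider either of the following cases:

- **(a)** $0<\delta<1$, $a_{\rm co}>a^*(\delta)$, and $l^*=1$;
- **(b)** $7/9<\delta<1$, $a_{\rm co}>\bar a(\delta)$, and any stopping rule.

There is a noiseless instance on the complete three-node network, with $I=2$, in which all matrices have $\delta_{3T}\le\delta$ and all nodes satisfy (4). The vote returns exactly $\mathcal J$ in every round, yet one node of DIPP outputs the same wrong estimate forever.

*Proof.* See Appendix D.

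Since $a^*(\delta)^{-2}=(\kappa+1/\kappa)/2$, we have
$$a^*(\delta)^{-2}-\bar a(\delta)^{-2}=\frac1\omega+\frac1{\omega-1}+\frac1{2\kappa}.$$
Therefore $\bar a(\delta)/a^*(\delta)=1+O((1-\delta)^2)$ as $\delta\to1$.

**Example 2.** Let $\delta=0.9$ and take any stopping rule. DIPP converges if $a_{\rm co}\le0.323$, and it can fail if $a_{\rm co}=0.329$.

## VI. Conclusions

DIPP converges when either the local matrix or the fusion is good enough, and $a^*(\delta)$ is the exact fusion threshold over all stopping rules. For relayed DIPP with randomized matrices, the quality of the votes follows from the model for every $\delta_{3T}<1$. We have not determined the best constant in Proposition 3(a), or the exact fusion threshold for long inner loops. It also remains open whether Proposition 4 extends to large individual support-sets.

## Appendix A: Proof of Lemma 2

Take $\delta=47/87>0.54$, so that $\kappa=3.35$. Divide $A,y,e$ by $\sqrt{1+\delta}$, which changes neither the algorithm nor the claim. Write $\mathcal S=\hat{\mathcal T}_{l-1}$, $\Delta=\mathrm{supp}(A^*r_{l-1},T)$, $\mathcal U=\mathcal S\cup\Delta$ and $\mathcal W=\mathcal U\cup\mathcal T$. Now $G=A_{\mathcal W}^*A_{\mathcal W}$. Split $\mathcal W\setminus\mathcal S$ into hits, false indices and misses:
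$$\mathcal H=(\mathcal U\setminus\mathcal S)\cap\mathcal T,\qquad \mathcal F=\mathcal U\setminus(\mathcal S\cup\mathcal T),\qquad \mathcal M=\mathcal T\setminus\mathcal U .$$

*Step 1: a quadratic inequality.* Put
$$h=x-A_{\mathcal S}^\dagger Ax,\quad u=x-A_{\mathcal U}^\dagger Ax,\quad d=h-u,\qquad g=Gh,\quad\gamma=Gu,\quad\psi=Gd .$$
Let $f_{\mathcal S}=\|Ah\|^2$ and $f_{\mathcal U}=\|Au\|^2$. The vectors $g_{\mathcal S}$, $\gamma_{\mathcal U}$, $d_{\mathcal M}$ and $h_{\mathcal F}$ vanish. In particular $\langle u,\psi\rangle=\langle\gamma,d\rangle=0$, and
$$f_{\mathcal U}=\langle x_{\mathcal M},\gamma_{\mathcal M}\rangle,\qquad
\Gamma:=f_{\mathcal S}-f_{\mathcal U}=\langle d,\psi\rangle=\langle d_{\mathcal H}+u_{\mathcal H},g_{\mathcal H}\rangle+\langle x_{\mathcal M},\psi_{\mathcal M}\rangle .$$

For $\theta>0$, put $c=4.35\theta+0.3$. Then
$$0.7f_{\mathcal S}-f_{\mathcal U}=1.74\Gamma+4.35\theta f_{\mathcal U}-1.04\Gamma-cf_{\mathcal U}.$$
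Applying (1) to $d$ and $u$ bounds this from below by
$$0.4\|d\|^2+1.34\|\psi\|^2+\theta\|u\|^2+3.35\theta\|\gamma\|^2-1.04\Gamma-cf_{\mathcal U}.$$
Insert the two formulas above and examine each coordinate.

- An index in $\mathcal S$ contributes at least $\theta u_i^2$.
- An index in $\mathcal F$ has $d_i=-u_i$ and contributes $(\theta+0.4)u_i^2+1.34g_i^2$.
- An index in $\mathcal H$ contributes at least $(0.664-0.2704/\theta)g_i^2$, by minimizing over $d_i$ and $u_i$.
- An index in $\mathcal M$ contributes $Q=\theta x_i^2+3.35\theta\gamma_i^2+1.34\psi_i^2-1.04x_i\psi_i-cx_i\gamma_i$.

The form $Q+\Lambda(\gamma_i+\psi_i)^2$ has determinant $(\Lambda D_1-D_0)/4$, where
$$D_1=13.4\theta(\theta+0.4)-(c-1.04)^2,\qquad D_0=1.34(c^2-13.4\theta^2)+3.62336\theta .$$
If $D_1>0$, the form is positive definite on the plane $\gamma_i+\psi_i=0$. It is then positive semidefinite whenever $\Lambda\ge D_0/D_1$. If also $\ell\le0.664-0.2704/\theta$, we obtain
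$$f_{\mathcal U}+\theta\|u_{\mathcal U\setminus\mathcal T}\|^2+0.4\|u_{\mathcal F}\|^2\le0.7f_{\mathcal S}+\Phi(g), \tag{10}$$
where $\Phi(g)=\Lambda\|g_{\mathcal M}\|^2-\ell\|g_{\mathcal H}\|^2-1.34\|g_{\mathcal F}\|^2$.

*Step 2: the multipliers.* Every row below meets these conditions. The last two columns are rounded.

| $\tau$ | $\theta$ | $\ell$ | $\Lambda$ | $D_0$ | $D_1$ |
|---|---|---|---|---|---|
| 0 | 1 | 0.39 | 2.56 | 14.642 | 5.728 |
| 0.4 | 0.6 | 0.21 | 1.56 | 7.057 | 4.543 |
| 0.6 | 0.48 | 0.10 | 1.37 | 5.244 | 3.843 |
| 1 | 0.42 | 0.02 | 1.29 | 4.417 | 3.433 |

Interpolate $(\theta,\ell,\Lambda)$ linearly between rows. Inequality (10) is affine in these parameters, so it holds for all $\tau\in[0,1]$. Moreover,
$$\theta\ge\theta_0:=\max\Big\{1-\tau,\frac{1-0.4\tau}{1+\tau}\Big\},\qquad (1-\tau)\ell+1.34\tau-\tau\Lambda\ge0. \tag{11}$$
The first inequality holds at the rows, and $\theta_0$ is convex. On the three intervals, the second expression equals
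$$2.95\tau^2-2.06\tau+0.39,\qquad1.5\tau^2-1.58\tau+0.43,\qquad0.4\tau^2-0.57\tau+0.22 .$$
All three have negative discriminant.

*Step 3: identification.* The algorithm sees $\tilde g=A_{\mathcal W}^*r_{l-1}$, with $\|\tilde g-g\|\le\|e\|$. If $\Delta$ meets $\mathcal S$, then $\tilde g$ vanishes outside $\Delta$. In that case take $\tau=0$, and $\Phi(\tilde g)\le0$.

Otherwise take $\tau=|\mathcal M|/T$. Then $|\mathcal H|+|\mathcal F|=T$ and $|\mathcal F|\ge\tau T$. With $\pi=\min_{i\in\Delta}\tilde g_i^2$, (11) gives
$$\ell\|\tilde g_{\mathcal H}\|^2+1.34\|\tilde g_{\mathcal F}\|^2\ge\pi T\big((1-\tau)\ell+1.34\tau\big)\ge\Lambda\|\tilde g_{\mathcal M}\|^2 .$$
So again $\Phi(\tilde g)\le0$.

The coefficients of $\Phi$ have magnitude at most $2.56$, and $\|g\|^2\le f_{\mathcal S}$. Hence $\Phi(g)\le2.56(2\sqrt{f_{\mathcal S}}\|e\|+\|e\|^2)$. The right side of (10) is therefore at most $(\sqrt{0.7f_{\mathcal S}}+3.06\|e\|)^2$.

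*Step 4: pruning.* Let $\beta=\min\{\tau,0.4\}$, so that $\theta_0=(1-\beta\tau)/(1+\tau)$. Give weight $\alpha_i=\theta_0$ to each index of $\mathcal U\setminus\mathcal T$, add $\beta$ on $\tau T$ indices of $\mathcal F$, and use weight zero elsewhere.

These weights lie in $[0,1]$ and sum to at least $|\mathcal U|-T$. Indeed, their sum is $\theta_0(1+\tau)T+\beta\tau T=T$ when $|\mathcal U|=2T$. In the other cases, either $|\mathcal U|=T$ or $\theta_0=1$.

The discarded entries of $\tilde x=\mathrm{ls}(\mathcal U)$ are its $|\mathcal U|-T$ smallest, so their energy is at most $\sum_i\alpha_i\tilde x_i^2$. Orthogonality of $r(\mathcal U)$ to the span of $A_{\mathcal U}$ gives
$$\|r(\acute{\mathcal T}_l)\|^2\le\|r(\mathcal U)\|^2+\sum_i\alpha_i\tilde x_i^2 .$$
Here $r(\mathcal U)=Au+P_{\mathcal U}^\perp e$, and $\tilde x=-u+A_{\mathcal U}^\dagger e$ outside $\mathcal T$. Also $\|P_{\mathcal U}^\perp e\|^2+\|A_{\mathcal U}^\dagger e\|^2\le\kappa\|e\|^2$. The triangle inequality and (10) yield
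$$\|r(\acute{\mathcal T}_l)\|\le\sqrt{0.7f_{\mathcal S}}+(3.06+\sqrt{3.35})\|e\| .$$
The lemma follows from $\sqrt{f_{\mathcal S}}\le\|r_{l-1}\|+\|e\|$. ∎

## Appendix B: Proofs of Lemmas 3 and 4

Write $\mathcal V=\mathcal V_l$, $\check x=\mathrm{ls}(\mathcal V)$ and $\mathcal D=\mathcal V\setminus\hat{\mathcal T}_l$.

*Proof of Lemma 3.* Use the scaling of Appendix A, and put $\lambda=\|\check x_{\mathcal D}\|$. Since $\mathcal D$ holds the $|\mathcal V|-T$ smallest entries, $\lambda$ is at most both $\|\check x_{\mathcal V\setminus\acute{\mathcal T}_l}\|$ and $\|\check x_{\mathcal V\setminus\mathcal T}\|$. Orthogonality gives
$$\|r_l\|^2\le\|r(\mathcal V)\|^2+\lambda^2,\qquad \|r(\acute{\mathcal T}_l)\|^2\ge\|r(\mathcal V)\|^2+\lambda^2/\kappa. \tag{12}$$

Let $x'=\mathrm{ls}(\mathcal V\cup\mathcal T)$, so that $\|x'-x\|\le\sqrt\kappa\|e\|$. The vector $w=x'-\check x$ has $A_{\mathcal V}^*Aw=0$ and $\|Aw\|\le\|r(\mathcal V)\|$. By (2),
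$$\lambda\le(\sqrt\kappa-1)\|r(\mathcal V)\|+\sqrt\kappa\|e\| .$$
Replace $\lambda$ in (12) by $\min\{\lambda,(\sqrt\kappa-1)\|r(\mathcal V)\|\}$. This costs at most $\sqrt\kappa\|e\|$ in the bound on $\|r_l\|$. Since $(1+z)/(1+z/\kappa)$ increases with $z$,
$$\|r_l\|\le\left(\frac{1+(\sqrt\kappa-1)^2}{1+(\sqrt\kappa-1)^2/\kappa}\right)^{1/2}\|r(\acute{\mathcal T}_l)\|+\sqrt\kappa\|e\| .$$
Now set $\kappa=3.35$. ∎

*Proof of Lemma 4.* We use the original scaling. The set $\mathcal B=\hat{\mathcal T}_l\setminus\mathcal T$ has at least $|\mathcal D\cap\mathcal T|$ elements. Hence $\|\check x_{\mathcal D\cap\mathcal T}\|\le\|\check x_{\mathcal B}\|=\|(x-\check x)_{\mathcal B}\|$. It follows that $\|x_{\mathcal D}\|\le\sqrt2\|(x-\check x)_{\mathcal V}\|$, and
$$\|x_{\hat{\mathcal T}_l^c}\|^2\le\|x_{\mathcal V^c}\|^2+2\|(x-\check x)_{\mathcal V}\|^2 .$$
Apply (3) and the triangle inequality, noting that $\mathcal T_{\rm si}\subseteq\mathcal V$ and $1+2\delta^2/(1-\delta^2)=a^*(\delta)^{-2}$. ∎

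## Appendix C: Proofs of Lemmas 5 and 6

We use $1+\delta\le2$ throughout.

*Proof of Lemma 5.* The bound on $h$ follows from $Ah=r-e$. Put $\mathcal U=\mathcal K\cup\mathcal S\cup\Delta$. In the same way, $\|x-\mathrm{ls}(\mathcal U)\|\le E/\sqrt\mu$. Also
$$\|r(\mathcal U)\|^2\le\|r-Ag_\Delta/2\|^2\le\|r\|^2-\|g_\Delta\|^2/2 .$$

At least $s$ indices of $\mathcal S\cup\Delta$ lie outside $\mathcal T$. The $3t$ discarded entries therefore have energy at most $3tE^2/(s\mu)$. Discarding them increases the squared residual by at most twice this amount. Since the loop stopped, (5) gives
$$\|g_\Delta\|^2\le\Big(\frac{\eta^2\mu}2+\frac{12t}{s\mu}\Big)E^2\le\eta^2\mu E^2 .$$

Finally, $\|r\|^2=\langle g,h\rangle+\langle r,e\rangle$, and $g$ vanishes on $\mathcal K\cup\mathcal S$. Outside $\mathcal R$, at most $3t$ indices contribute to $\langle g,h\rangle$. Their contribution is at most $\|g_\Delta\|\|h\|\le\eta E^2$. ∎

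*Proof of Lemma 6.* By symmetry we may write $a_i=\varepsilon_ia_i^0$, with uniform signs $\varepsilon_i$ independent of each other and of $A^0$. Condition on $A^0$ and on the tie-breaking order. Then $P_{\mathcal K}$, $\mathcal Q_2$ and $\mathcal M=\mathcal T\setminus(\mathcal K\cup\mathcal Q_2)$ are fixed.

*Step 1: a test vector.* Let $K=|\mathcal K|$ and $\mathcal W=\mathcal K\cup\mathcal Q_2$. Then
$$\sum_{i\in\mathcal W}\|P_{\mathcal K}a_i\|^2=\operatorname{tr}(P_{\mathcal K}A_{\mathcal W}A_{\mathcal W}^*)\le2K .$$
The unit columns in $\mathcal K$ contribute $K$. By the choice of $\mathcal Q_2$, each $j\in\mathcal M$ therefore has
$$n_j:=\|P_{\mathcal K}^\perp a_j\|^2\ge\frac{3T-2K}{3T-K}\ge\frac8{19}.$$

Let $\Psi$ have columns $\psi_j=\operatorname{sgn}(x_j)P_{\mathcal K}^\perp a_j^0/n_j$ for $j\in\mathcal M$. Since $|\mathcal M|\le1.1T-K$,
$$\|\Psi\|^2\le12,\qquad\|\Psi\|_F^2\le\frac{(1.1T-K)(3T-K)}{3T-2K}\le1.1T .$$
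Put $w=\sum_{j\in\mathcal M}\varepsilon_j\psi_j$ and $v=A^*w$, so that $v_{\mathcal K}=0$. Obtain $\mathcal R_0$ from $\mathcal M$ by deleting the $t$ largest magnitudes of $x_{\mathcal M}$, or all of them if there are fewer. Put
$$Y=\sum_{j\in\mathcal R_0}(v_jx_j-|x_j|).$$

*Step 2: three events.* We claim that, with probability at least $1/2$,
$$\|w\|\le1.1\sqrt T,\qquad|Y|\le\sqrt s\,\|x_{\mathcal R_0}\|,\qquad\max_{|\mathcal Z|\le2s}\|v_{\mathcal Z}\|\le\eta\sqrt{\mu T}. \tag{13}$$

The variable $\|w\|^2$ has mean at most $1.1T$ and variance at most $2\|\Psi\|^2\|\Psi\|_F^2\le26.4T$. By Chebyshev's inequality, the first bound fails with probability at most $2200/T$.

Next,
$$Y=\sum_{j\in\mathcal R_0}\ \sum_{i\in\mathcal M\setminus\{j\}}\varepsilon_i\varepsilon_jx_j\langle a_j^0,\psi_i\rangle .$$
Thus $\mathbb EY^2\le24\|x_{\mathcal R_0}\|^2$, and the second bound fails with probability at most $24/s$.

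For the third bound we avoid a union bound over the $N$ columns. We always have $\|w\|^2\le12T$, so any $3T$ entries of $v$ have energy at most $24T$. Fewer than $3T$ entries can exceed $3$ in magnitude, and hence $\sum_i\mathbb P(|v_i|>3)\le3T$.

Up to its sign, $v_i$ is a Rademacher sum whose coefficients have squared norm at most $12$. We use the stopping argument of Hoffmann-Jørgensen [16]. When a partial sum first exceeds $3$ in magnitude, its magnitude is at most $7$. By Lévy's inequality, this happens with probability at most $2\mathbb P(|v_i|>3)$. Hoeffding's inequality for the remaining terms then gives
$$\sum_i\mathbb P(|v_i|>7+z)\le12T\exp(-z^2/24)\qquad(z\ge0).$$

With $z_0=\sqrt{24\ln(T/s)}$, integration yields $\mathbb E\sum_i(|v_i|-7-z_0)_+^2\le288s$. With probability at least $3/4$, this sum is at most $1152s$. In that case every $|\mathcal Z|\le2s$ satisfies
$$\|v_{\mathcal Z}\|\le(7+z_0)\sqrt{2s}+34\sqrt s\le51\sqrt{s\ln(T/s)}\le\eta\sqrt{\mu T}.$$
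Since (5) forces $T\ge s\ge240000$, the three failure probabilities sum to less than $1/2$.

*Step 3: the ballot.* Assume (13), and suppose that $|\mathcal Q\cap\mathcal T|\le t$. The set $\mathcal R=\mathcal T\setminus(\mathcal K\cup\mathcal Q)$ lies in $\mathcal M$, with $|\mathcal R|\ge t$ and $|\mathcal M\setminus\mathcal R|\le t$. Consequently,
$$\|x_{\mathcal R_0}\|\le\|x_{\mathcal R}\|\le\|h\|\le E/\sqrt\mu .$$
In particular $E>0$. Assumption 1 gives $\|e\|\le\eta E$, so $\|r\|\ge0.99E$.

For $j\in\mathcal R$ we have $g_j^2\le\|g_{\mathcal Q_1}\|^2/(3T)\le2\|r\|^2/(3T)$. Lemma 5 applies because $\Delta\subseteq\mathcal Q_1$. Dividing (8) by $\|r\|$ gives $\sqrt{2/(3T)}\|x_{\mathcal R}\|_1\ge0.96E$, and thus
$$\|x_{\mathcal R}\|_1\ge1.17\sqrt T\,E. \tag{14}$$

On the other hand, take $\mathcal Z=\mathcal S\cup(\mathcal Q\cap\mathcal T)$. By (13),
$$\langle v_{\mathcal R},x_{\mathcal R}\rangle=\langle w,Ah\rangle-\langle v_{\mathcal Z},h_{\mathcal Z}\rangle\le1.11\sqrt T\,E .$$
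Both $\mathcal R\setminus\mathcal R_0$ and $\mathcal R_0\setminus\mathcal R$ have at most $t$ elements. Hence
$$\big|\langle v_{\mathcal R},x_{\mathcal R}\rangle-\|x_{\mathcal R}\|_1\big|\le|Y|+2\big(\eta\sqrt{\mu T}+\sqrt t\big)\|x_{\mathcal R}\|\le0.03\sqrt T\,E .$$
These two bounds give $\|x_{\mathcal R}\|_1\le1.14\sqrt T\,E$, contradicting (14). ∎

## Appendix D: Proof of Proposition 5

*The matrix.* Take disjoint blocks $\mathcal C,\mathcal B,\mathcal H,\mathcal M,\mathcal F$ of sizes $2,\,n+2,\,n,\,2,\,4$, and let $T=n+4$. For $Z,\lambda>0$, let $v$ equal $1$ on $\mathcal C\cup\mathcal B\cup\mathcal H$, $1/2$ on $\mathcal F$, and $\sqrt{\lambda Z/2}$ on $\mathcal M$. Put
$$\delta_0=\frac{\|v\|^2}{2Z+\|v\|^2},\qquad G=(1+\delta_0)\Big(\mathrm{Id}-\frac{vv^*}{Z+\|v\|^2}\Big).$$
The eigenvalues of $G$ are $1\pm\delta_0$.

To obtain a unit diagonal, consider a block of size $m\ge2$ whose indicator has Rayleigh quotient $\gamma$. On the zero-sum vectors of that block, replace the eigenvalue of $G$ by $(m-\gamma)/(m-1)$. This number lies in $[1-\delta_0,1+\delta_0]$. The diagonal becomes one, and the action on block-constant vectors is unchanged.

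Let $A_p=G^{1/2}\oplus A'$, where the columns of $A'$ are the $m'+1$ unit vertices of a regular simplex in $\mathbb R^{m'}$. For large $m'$, the matrix $A_p$ has $\delta_{3T}\le\delta_0$. It has unit columns and $M<N$.

*The signal.* Fix $1<\xi<2$ and put $\sigma_0=1+1/\lambda$. Let $x=x_p$ equal $\xi$ on $\mathcal H$, $\sigma_0v$ on $\mathcal M$, and
$$\sigma_0+\tfrac12\big((Z+2n+3)\sigma_0-n\xi\big)>2.5\sigma_0$$
on $\mathcal C$. All other entries are zero. For any union of blocks $\mathcal S$, the normal equations give
$$\mathrm{ls}(\mathcal S)=(x-\sigma_{\mathcal S}v)_{\mathcal S},\qquad
A^*r(\mathcal S)=(1+\delta_0)(x-\sigma_{\mathcal S}v)_{\mathcal S^c},\qquad
\sigma_{\mathcal S}=\frac{\langle v_{\mathcal S^c},x_{\mathcal S^c}\rangle}{Z+\|v_{\mathcal S^c}\|^2}. \tag{15}$$

The value on $\mathcal C$ makes $\sigma_\emptyset=\sigma_0$. The first identification step therefore selects $\mathcal S=\mathcal C\cup\mathcal B$. For $\mathcal V=\mathcal S\cup\mathcal H$ and $\mathcal U=\mathcal V\cup\mathcal F$,
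$$\sigma_{\mathcal V}=\frac{(1+\lambda)Z}{(1+\lambda)Z+1},\qquad\sigma_{\mathcal U}=1 .$$
For large $Z$, both exceed $\xi/2$. By (15), pruning either $\mathcal V$ or $\mathcal U$ returns $\mathcal S$.

*The network.* Let $\mathcal J=\mathcal C\cup\mathcal H$. The other two nodes use the matrix $\mathrm{Id}\oplus A'$, and their individual support-sets are the two halves of $\mathcal F$. They recover their signals exactly in every round.

If $p$ outputs $\mathcal S$, the indices with two votes are exactly $\mathcal J$. The other nodes then receive their true supports as side information, so they satisfy (4). Node $p$ receives $\mathcal J$ together with two indices of $\mathcal B$, and the union of this set with $\mathcal S$ is $\mathcal V$. The ratio in (4) at node $p$ is
$$\frac{\|x_{\mathcal M}\|}{\|x_{\mathcal H\cup\mathcal M}\|}=\Big(1+\frac{\xi^2\lambda\,n/Z}{(1+\lambda)^2}\Big)^{-1/2}. \tag{16}$$

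*Case (a).* With $l^*=1$, node $p$ outputs $\mathcal S$ in every round. Take $0<\delta'<\delta$, $\lambda=\delta'$ and $n/Z=\delta'(1+\delta')/(2-2\delta')$. Let $n\to\infty$ and then $\xi\to2$. Then $\delta_0\to\delta'$, and (16) tends to $a^*(\delta')$. Choosing $\delta'$ close to $\delta$ proves the claim.

*Case (b).* Take $2<\omega'<\omega$ and $\lambda=(\omega'+1)/(\omega'-1)$, so that $\sigma_0<2$. For $\xi>\sigma_0$, set $Z=n(\xi-\sigma_0)/\sigma_0-1$. Then $\sigma_{\mathcal S}=\sigma_0$.

By (15), $A^*r(\mathcal S)$ is non-zero exactly on $\mathcal H\cup\mathcal F$, which has $T$ elements. Every later identification step therefore gives $\mathcal U$, and both prunings return $\mathcal S$. Node $p$ thus outputs $\mathcal S$ under every stopping rule.

Let $n\to\infty$ and then $\xi\to2$, so that $n/Z\to\omega'$. Then $(1+\delta_0)/(1-\delta_0)\to2\omega'^2/(\omega'-1)<\kappa$, and (16) tends to $(\omega'+1-1/\omega')^{-1/2}$. Choosing $\omega'$ close to $\omega$ completes the proof. ∎
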